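\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\let\hat\widehat
\let\tilde\widetilde
\def\P{\mathbb{P}}

\title{On Variable Selection by $\ell_1$-$\ell_q$ Regularized Regression:\\
A Proof Without a Witness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
\begin{quote}
{\small This paper gives a short proof of the variable selection theorem of
Liu and Zhang (2008) for $\ell_1$-$\ell_q$ regularized regression
($1\le q\le\infty$), where the design is fixed and both the number and the
sizes of the groups grow with the sample size. The key observation is that
replacing the irrelevant columns by their least squares fits on the relevant
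ones lowers the objective. No subdifferential, restricted problem or dual
witness is needed. One hypothesis of the theorem has to be corrected: we show
by example that, with its matrix norm read literally, the statement is false
for every $q>1$. We assume instead the incoherence bound that the original
proof actually uses. This bound is the printed one when $q=1$, and we prove
that its threshold cannot be raised for any design. The other hypotheses,
including all rates, are unchanged, and the conclusion gains uniqueness and an
explicit error probability.}
\end{quote}

\noindent{\bf Keywords:} $\ell_1$-$\ell_q$ regularization, variable selection
consistency, irrepresentable condition, Lasso, group Lasso, iCAP

\section{Introduction}

Suppose that a response $Y\in\mathbb{R}^n$ follows the linear model
\[
Y=X\beta^*+\epsilon=\sum_{j=1}^{p_n}X_j\beta^*_j+\epsilon,
\qquad \epsilon\sim\mathcal{N}(0,\sigma^2I),
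\]
with $\sigma>0$ fixed. The design $X$ is deterministic, and each of its columns
has squared length $n$. The columns come in $p_n$ groups. Group $j$ forms the
$n\times d_j$ matrix $X_j$, and $\bar d_n=\max_jd_j$. Write
$S(\beta)=\{j:\beta_j\neq0\}$, $S=S(\beta^*)$ and $s_n=|S|$, where
$1\le s_n<p_n$. A subscript $S$ or $S^c$ selects the corresponding groups of a
vector or matrix. The goal is to identify $S$, although $p_n$ may far exceed
$n$ and the groups may be large.

Without groups, the standard tool is the Lasso \citep{Tib96}.
\citet{MB06}, \citet{ZY06} and \citet{Wai09} show that its success is governed
by an incoherence, or irrepresentable, condition on the regression of the
irrelevant columns on the relevant ones. The usual proof is the primal-dual
witness method of \citet{Wai09}. One solves the problem restricted to $S$,
extends the resulting subgradient to $S^c$, checks strict dual feasibility, and
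then argues separately that no other solution exists. \citet{Tro06} also starts
from the restricted solution and its subgradient equation, and studies
perturbations of it. The shortest earlier argument known to us is given, for
the noiseless Lasso, in Lemmas 6.1 and 6.2 of \citet{GB09}. They write the
Karush-Kuhn-Tucker (KKT) system at an arbitrary solution, eliminate the
relevant block, and pair the remaining equation with the irrelevant
coefficients. The witness method remains in use in recent work
\citep{DBF26,MP26}.

With groups, one takes an $\ell_q$ norm inside each group and sums over the
groups. This gives the group Lasso for $q=2$ \citep{YL06}, whose selection
properties are studied by \citet{Bac08}, and the iCAP estimator for $q=\infty$
\citep{ZRY09}. \citet{LZ08} treat all $1\le q\le\infty$ together. Their leading
result, the theorem of their Section 3, asserts variable selection consistency
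and is argued by the witness method. The same method is applied to
$\ell_1$-$\ell_\infty$ multivariate regression by \citet{NW11} and to a broad
class of penalties by \citet{LST15}.

We prove this theorem by comparing values of the objective function. The tools
are the expansion of a square, the triangle and H\"older inequalities, and the
Gaussian tail bound, and one argument serves for every $q$. The theorem cannot
be proved exactly as printed, because for $q>1$ its incoherence condition is
written in the wrong norm. We prove it with the right norm and show that the
change is forced. The corrected condition is of a known type; what we
contribute is the proof. The estimation and persistency results of
\citet{LZ08} rest on other hypotheses and are not considered here.

Section \ref{sec.reg} defines the estimator and gives two deterministic facts
about its solutions. Section \ref{sec.cons} deduces the theorem, and the proof
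is complete at that point. Section \ref{sec.incons} justifies the correction,
and Section \ref{sec.disc} compares the argument with earlier ones.

\section{$\ell_1$-$\ell_q$ Regularized Regression}\label{sec.reg}

Fix $1\le q\le\infty$, let $1/q+1/q'=1$, and let $\lambda_n>0$. A
\emph{solution} is any minimizer $\hat\beta$ of
\[
F(\beta)=\frac1{2n}\|Y-X\beta\|_2^2+\lambda_n\Omega(\beta),
\qquad
\Omega(\beta)=\sum_j d_j^{1/q'}\|\beta_j\|_q .
\]
Solutions exist because $F$ is continuous and tends to infinity with
$\|\beta\|_2$. We also apply the norm $\Omega$ to vectors indexed by $S$ or
$S^c$, summing over those groups only. H\"older's inequality gives
$\|v\|_1\le\Omega(v)$. The operator norm of a matrix $A$ from $\ell_a$ to
$\ell_a$ is written $\|A\|_{a,a}$.

Assume throughout that $\Sigma_{SS}=X_S^TX_S/n$ is invertible, and regress the
irrelevant columns on the relevant ones:
\begin{equation}\label{eq.regress}
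X_{S^c}=X_SB+R,\qquad B=(X_S^TX_S)^{-1}X_S^TX_{S^c},\qquad X_S^TR=0 .
\end{equation}
The \emph{incoherence} of the design is
\begin{equation}\label{eq.theta}
\theta_n=\max_{\Omega(v)\le1}\Omega(Bv)
=\max_{j\in S^c}\ \max_{u\in\mathcal{U}}\
d_j^{-1/q'}\bigl\|X_j^TX_S(X_S^TX_S)^{-1}u\bigr\|_{q'},
\end{equation}
where $\mathcal{U}=\{u:\|u_k\|_{q'}\le d_k^{1/q'}\text{ for all }k\in S\}$. By
the duality of $\ell_q$ and $\ell_{q'}$, both expressions equal the maximum of
$u^TBv$ over $u\in\mathcal{U}$ and $\Omega(v)\le1$. The proofs use only the
first expression; the second is for comparison with \citet{LZ08}. The noise
enters through the two vectors
\[
V=\frac1nR^T\epsilon,\qquad Z=(X_S^TX_S)^{-1}X_S^T\epsilon .
\]
We write $\beta=(b,v)$ to mean $\beta_S=b$ and $\beta_{S^c}=v$.

\begin{proposition}[Exchange inequality]\label{prop.exchange}
For all $b$ and $v$,
\begin{equation}\label{eq.exchange}
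F(b,v)-F(b+Bv,0)\ \ge\ \bigl\{\lambda_n(1-\theta_n)-\|V\|_\infty\bigr\}\,\Omega(v).
\end{equation}
Hence, if $\|V\|_\infty<\lambda_n(1-\theta_n)$, every solution vanishes on $S^c$.
\end{proposition}

\begin{remark}
The map $(b,v)\mapsto(b+Bv,0)$ is borrowed from the noiseless theory.
\citet{Tro04} uses it for basis pursuit, and \citet{EKB10} for the
$\ell_1$-$\ell_2$ version. There the constraint $X\beta=Y$ forces $Rv=0$. In
the penalized problem $Rv$ need not vanish, but discarding it can raise the
loss only through its correlation with the noise.
\end{remark}

\noindent{\bf Proof:} By \eqref{eq.regress}, the fitted vector at $(b,v)$ is
$X_S(b+Bv)+Rv$. The residual $Y-X_S(b+Bv)$ differs from $\epsilon$ by a vector
in the column space of $X_S$, which is orthogonal to $Rv$. Expanding the square
therefore gives
\begin{equation}\label{eq.identity}
F(b,v)-F(b+Bv,0)=\frac{\|Rv\|_2^2}{2n}-V^Tv
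+\lambda_n\bigl\{\Omega(v)+\Omega(b)-\Omega(b+Bv)\bigr\}.
\end{equation}
Drop the first term, and use $V^Tv\le\|V\|_\infty\Omega(v)$ and
$\Omega(b+Bv)\le\Omega(b)+\theta_n\Omega(v)$. $\Box$

\medskip
The second fact is the standard bound on the relevant coefficients, which also
appears in \citet{Wai09} and \citet{LZ08}. It follows from moving one
coordinate.

\begin{proposition}\label{prop.sup}
Every solution that vanishes on $S^c$ satisfies
\begin{equation}\label{eq.sup}
\|\hat\beta_S-\beta_S^*\|_\infty\ \le\
D_n:=\|Z\|_\infty+\lambda_n\bar d_n^{\,1/q'}\|\Sigma_{SS}^{-1}\|_{\infty,\infty}.
\end{equation}
\end{proposition}

\noindent{\bf Proof:} Put $r=X_S^T(Y-X\hat\beta)/n$. Adding $t$ to the $i$-th
coordinate of $\hat\beta_S$ increases $F$ by at most
$t^2/2-tr_i+\lambda_n\bar d_n^{\,1/q'}|t|$. This must be nonnegative for small
$t$ of either sign, so $\|r\|_\infty\le\lambda_n\bar d_n^{\,1/q'}$. Since
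$\hat\beta_{S^c}=0$, the definition of $r$ reads
$\hat\beta_S-\beta_S^*=Z-\Sigma_{SS}^{-1}r$. $\Box$

\begin{definition}[Variable selection consistency]
The estimator is variable selection consistent if, with probability tending to
one, every solution satisfies $S(\hat\beta)=S$.
\end{definition}

Under the eigenvalue and rate conditions of the next section, the results can
be summarized as follows.
\begin{center}
\begin{tabular}{lll}
$\theta_n\le1-\delta$: & consistency holds & (Theorem \ref{thm.main})\\[4pt]
Printed condition, $q>1$: & consistency can fail & (Theorem \ref{thm.example})\\[4pt]
$\theta_n>1$, any design: & consistency fails for some $\beta^*$ & (Theorem \ref{thm.converse})
\end{tabular}
\end{center}

\section{Variable Selection Consistency}\label{sec.cons}

It remains only to bound the Gaussian vectors $V$ and $Z$. Let
$\rho_n^*=\min_{j\in S}\|\beta_j^*\|_\infty$, and let $\Lambda_{\min}$ denote
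the smallest eigenvalue.

\begin{theorem}[\citealp{LZ08}, with the incoherence condition corrected]\label{thm.main}
Let $1\le q\le\infty$. Suppose that, for constants $C_{\min}>0$ and
$0<\delta\le1$,
\begin{align}
\Lambda_{\min}(\Sigma_{SS})&\ge C_{\min},\label{c.eig}\\
\theta_n&\le1-\delta.\label{c.inc}
\end{align}
Suppose also that $\bar d_n\ge2$ for large $n$, and that
\begin{gather}
\frac{n\lambda_n^2}{\log((p_n-s_n)\bar d_n)}\longrightarrow\infty,\label{c.lambda}\\
\frac1{\rho_n^*}\left\{\sqrt{\frac{\log(s_n\bar d_n)}{n}}
+\lambda_n\bar d_n^{\,1/q'}\|\Sigma_{SS}^{-1}\|_{\infty,\infty}\right\}
\longrightarrow0.\label{c.rho}
\end{gather}
Then, with probability tending to one, the solution is unique and
$S(\hat\beta)=S$.
\end{theorem}

\begin{remark}
First, conditions \eqref{c.eig}, \eqref{c.lambda} and \eqref{c.rho} are exactly
those of \citet{LZ08}. They also assume $\bar d_n\to\infty$ and
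$\bar d_n=o(n)$. We need only $\bar d_n\ge2$, and only to keep the logarithms
away from zero. The finite-sample bound \eqref{eq.prob} below holds for all
group sizes, and it allows $\delta$ to depend on $n$.

Second, in place of \eqref{c.inc} their statement has
\begin{equation}\label{c.printed}
\max_{j\in S^c}\bigl\|X_j^TX_S(X_S^TX_S)^{-1}\bigr\|_{q',q'}\le1-\delta .
\end{equation}
For $q=1$ this is the same as \eqref{c.inc}. For $q>1$ their proof uses it
once, to assert that
\[
d_j^{-1/q'}\bigl\|X_j^TX_S(X_S^TX_S)^{-1}u\bigr\|_{q'}\le1-\delta
\quad\text{when }u_k=d_k^{1/q'}\hat g_k,\ \ \|\hat g_k\|_{q'}=1\ \ (k\in S).
\]
By \eqref{eq.theta} and convexity, this assertion, for all such $\hat g_S$ and
all $j\in S^c$, is precisely \eqref{c.inc}. Their derivation of it from
\eqref{c.printed} omits the weights and takes $\|\hat g_S\|_{q'}$ to be $1$,
whereas it is $s_n^{1/q'}$.

Finally, for groups of equal size, \eqref{c.inc} is \eqref{c.printed} with the
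domain of the matrix normed group by group, by $\max_k\|u_k\|_{q'}$. It then
also follows from \eqref{c.printed} with $(1-\delta)/s_n^{1/q'}$ on the right.
For $q=2$, a factor $\sqrt{s_n}$ of this kind is present in \citet{RLLW09}.
Conditions of the same type as \eqref{c.inc} are used by \citet{Tro04},
\citet{EKB10}, \citet{NW11} and \citet{LST15}.
\end{remark}

\noindent{\bf Proof:} By \eqref{c.rho}, we may take $n$ so large that
$\lambda_n\bar d_n^{\,1/q'}\|\Sigma_{SS}^{-1}\|_{\infty,\infty}\le\rho_n^*/2$.
Consider the event
\[
\mathcal{A}=\bigl\{\|V\|_\infty<\delta\lambda_n,\ \ \|Z\|_\infty<\rho_n^*/2\bigr\}.
\]
On $\mathcal{A}$, every solution vanishes on $S^c$ by Proposition
\ref{prop.exchange}. Proposition \ref{prop.sup} then gives
$\|\hat\beta_S-\beta_S^*\|_\infty<\rho_n^*$, so no group in $S$ vanishes. Thus
$S(\hat\beta)=S$. The solution is unique because $F(\cdot,0)$ is strictly
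convex.

The columns of $R$ are orthogonal projections of columns of $X$, so each
coordinate of $V$ is a centered Gaussian with variance at most $\sigma^2/n$.
The vector $Z$ is a centered Gaussian with covariance
$\sigma^2\Sigma_{SS}^{-1}/n$, so its coordinates have variance at most
$\sigma^2/(nC_{\min})$. The Gaussian tail bound and a union bound give
\begin{equation}\label{eq.prob}
\P(\mathcal{A}^c)\le
2(p_n-s_n)\bar d_n\exp\left(-\frac{n\delta^2\lambda_n^2}{2\sigma^2}\right)
+2s_n\bar d_n\exp\left(-\frac{nC_{\min}(\rho_n^*)^2}{8\sigma^2}\right).
\end{equation}
By \eqref{c.lambda} and \eqref{c.rho}, each term has the form $2N_n^{1-K_n}$
with $N_n\ge2$ and $K_n\to\infty$, and so tends to zero. $\Box$

\section{Variable Selection Inconsistency}\label{sec.incons}

This section shows that the change from \eqref{c.printed} to \eqref{c.inc} is
not a cost of our method. We give two results: (i) for every $q>1$, the printed
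hypotheses do not imply consistency; (ii) on every design with $\theta_n>1$,
selection fails for some arbitrarily strong signals. Both follow from running
the exchange backwards.

\begin{lemma}\label{lem.reverse}
If $(b,0)$ is a solution, then for every $v$ indexed by $S^c$,
\begin{equation}\label{eq.reverse}
\Omega(Bv)-\Omega(v)\ \le\ 2\,\Omega(\beta_S^*-Bv)+2s_n\bar d_nD_n-V^Tv/\lambda_n ,
\end{equation}
where $D_n$ is defined in \eqref{eq.sup}.
\end{lemma}

\noindent{\bf Proof:} For $0<t\le1$, apply \eqref{eq.identity} at the point
$(b-tBv,tv)$. Since $(b,0)$ minimizes $F$,
\[
0\le\frac{t^2\|Rv\|_2^2}{2n}-tV^Tv
+\lambda_n\bigl\{t\,\Omega(v)+\Omega(b-tBv)-\Omega(b)\bigr\}.
\]
Convexity and the triangle inequality give
\[
\Omega(b-tBv)-\Omega(b)\le t\bigl\{\Omega(b-Bv)-\Omega(b)\bigr\}
\le t\bigl\{2\,\Omega(b-Bv)-\Omega(Bv)\bigr\}.
\]
Dividing by $t\lambda_n$ and letting $t\to0$, we get
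\[
\Omega(Bv)-\Omega(v)\le2\,\Omega(b-Bv)-V^Tv/\lambda_n .
\]
Finally, $\Omega(b-Bv)\le\Omega(\beta_S^*-Bv)+\Omega(b-\beta_S^*)$, and
$\Omega(b-\beta_S^*)\le s_n\bar d_n\|b-\beta_S^*\|_\infty\le s_n\bar d_nD_n$ by
Proposition \ref{prop.sup}. $\Box$

\subsection{Inconsistency Under the Printed Condition}

\begin{theorem}\label{thm.example}
For every $1<q\le\infty$ there is a sequence of models satisfying
\eqref{c.eig}, \eqref{c.lambda}, \eqref{c.rho} and \eqref{c.printed}, with
$\bar d_n\to\infty$ and $\bar d_n=o(n)$, for which the probability that some
solution vanishes on $S^c$ tends to zero.
\end{theorem}

\begin{remark}
The design is a grouped version of the three-variable example of \citet{ZY06}.
To have $p_n\gg n$, repeat the third group until $p_n=n^2$. The same proof
applies, with $v$ supported on one copy.
\end{remark}

\noindent{\bf Proof:} Since $q>1$, we can fix $a$ with
$1/2<a<\min\{2^{-1/q},2^{-1/2}\}$. Let $d=\lfloor n^{1/5}\rfloor$ and
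$\lambda_n=n^{-2/5}$. For large $n$, choose $n\times d$ matrices $U_1,U_2,U_3$
whose $3d$ columns are centered, mutually orthogonal and of squared length $n$.
With $\mathbf{1}\in\mathbb{R}^d$ the vector of ones, set
\[
X_1=U_1,\quad X_2=U_2,\quad X_3=a(U_1+U_2)+\sqrt{1-2a^2}\,U_3,\qquad
\beta^*=(a\mathbf{1},a\mathbf{1},0).
\]
All columns have squared length $n$. We have $S=\{1,2\}$, $\Sigma_{SS}=I$,
$\rho_n^*=a$, $n\lambda_n^2=n^{1/5}$ and $\lambda_nd^{1/q'}\le n^{-1/5}$. Hence
\eqref{c.eig}, \eqref{c.lambda} and \eqref{c.rho} hold. The matrix in
\eqref{c.printed} is $B^T=(aI,aI)$, and
\[
\|B^Tu\|_{q'}\le a\bigl(\|u_1\|_{q'}+\|u_2\|_{q'}\bigr)\le a\,2^{1/q}\|u\|_{q'} .
\]
So \eqref{c.printed} holds with $\delta=1-a2^{1/q}>0$.

Take $v=\mathbf{1}$. Then $Bv=\beta_S^*$, $\Omega(v)=d$ and $\Omega(Bv)=2ad$.
If some solution vanishes on $S^c$, dividing \eqref{eq.reverse} by $d$ gives
\[
0<2a-1\le4\bigl(\|Z\|_\infty+n^{-1/5}\bigr)+n^{2/5}\|V\|_\infty .
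\]
The $3d$ coordinates of $Z$ and $V$ are centered Gaussians with variance at
most $\sigma^2/n$, so both norms are $O_P(\sqrt{(\log n)/n})$. The right side
therefore tends to zero in probability, and the probability that the inequality
holds tends to zero. $\Box$

\subsection{Inconsistency Above the Threshold}

\begin{theorem}\label{thm.converse}
Fix $n$, $1\le q\le\infty$, $\lambda_n>0$, a design $X$ and a set $S$ with
$\Sigma_{SS}$ invertible and $\theta_n>1$. For every $\eta>0$ there are vectors
$\beta^*$ with $S(\beta^*)=S$ and $\rho_n^*$ arbitrarily large such that
\[
\P(\text{some solution vanishes on }S^c)\le\tfrac12+\eta .
\]
\end{theorem}

\begin{remark}
Taking $\rho_n^*$ large enough ensures \eqref{c.rho}. Hence any condition on
$(X,S)$ that can replace \eqref{c.inc} in Theorem \ref{thm.main} must force
$\theta_n\le1$ for all large $n$. The use of the symmetry of the noise to obtain
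$1/2$ follows the converse results of \citet{Wai09} and \citet{LST15}.
\end{remark}

\noindent{\bf Proof:} Choose $v$ with $\gamma=\Omega(Bv)-\Omega(v)>0$. Choose
$u$ indexed by $S$, with every group nonzero, such that
$\Omega(u-Bv)\le\gamma/4$. Let $\beta^*=(Mu,0)$ with $M>0$. If some solution
vanishes on $S^c$, then \eqref{eq.reverse} applied to $Mv$ yields
\[
\gamma/2\le2s_n\bar d_nD_n/M-V^Tv/\lambda_n .
\]
This requires $V^Tv<0$ or $D_n\ge M\gamma/(4s_n\bar d_n)$. The first event has
probability at most $1/2$ by symmetry. The variable $D_n$ does not depend on
$M$, so the second has probability at most $\eta$ for all large $M$. $\Box$

\section{Discussions}\label{sec.disc}

The main work in a variable selection theorem is to exclude the irrelevant
groups. The witness method does this by describing the subdifferential of the
penalty, solving a restricted problem, and building and checking a dual vector.
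It then needs a further lemma to pass from one solution to all solutions; see
Lemmas 3.5 and 3.6 of \citet{LST15} for this structure. Here these steps are
replaced by the expansion \eqref{eq.identity} and one triangle inequality.

The closest earlier argument for the penalized problem is that of
\citet{GB09}, which also avoids the restricted problem. In the noiseless Lasso
case, the identity in their Lemma 6.1 is the stationarity condition at a
solution along the direction $(-Bv,v)$ that we use. To reach it they need the
existence of a subgradient satisfying the KKT system, the description of that
subgradient, and a block elimination. Evaluating $F$ at the two ends of the
segment requires none of the three. The remaining steps, the bound
\eqref{eq.sup} and the Gaussian estimates, are the customary ones and have been
proved in full above.

Since Proposition \ref{prop.exchange} never uses optimality, it also applies to
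approximate solutions. Under \eqref{c.inc}, on the event
$\|V\|_\infty\le\delta\lambda_n/2$, every $\beta$ satisfies
\[
\Omega(\beta_{S^c})\le\frac{2\,\{F(\beta)-\min F\}}{\delta\lambda_n}.
\]
The weight that a numerical solver leaves on the irrelevant groups is thus
bounded by a multiple of its optimization error.

\end{document}
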